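\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemme}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theo]{Definition}
\newtheorem{ass}[theo]{Assumption}
\newtheorem{ex}[theo]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\w}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Minimax rates for the stationary density of Hawkes-diffusion systems with intensity-dependent drift:\\ the baseline and the price of an unknown intensity}
\author{Claude}
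\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a uniformly elliptic, mean-reverting scalar diffusion with smooth order-preserving jumps, driven by an exponential Hawkes process with intensity $\lambda$, baseline $\xi$ and decay $\beta$. We find the pointwise minimax rate for the stationary density of $(X,\lambda)$ from a path on $[0,T]$, when the drift may depend on $\lambda$ and the local H\"older exponents are $\beta_1\ge1$ and $\beta_2>0$.

For a known intensity we obtain the rate uniformly down to the baseline. For the density normalised by its power behaviour at $\xi$, the squared risk passes from $T^{-2\bar\beta/(2\bar\beta+1)}$, where $\bar\beta=\max(\beta_1,2\beta_2)$, to $T^{-2\beta_2/(2\beta_2+\xi/\beta)}$ at the baseline. For unknown Hawkes parameters, and at levels away from the baseline and from a discrete set of singular values, the rate is $T^{-2\bar\beta/(2\bar\beta+1)}+T^{-\max(\beta_2,\beta_1/(\beta_1+1))}$. It is attained by the plug-in kernel estimator.

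These lower bounds use small intensity-dependent perturbations of the drift. The upper bounds also cover the intensity-free drifts of Amorino, Dion-Blanc, Gloter and Lemler. So does our evaluation of the exact order of the kernel variance, which shows that their bound at the baseline fails when $\xi<\beta$.
\end{abstract}

\section{Introduction}

This paper concerns the Hawkes-diffusion system
\begin{equation}\label{eq:model}
\dd X_t=b(X_t,\lambda_t)\,\dd t+\sigma(X_t)\,\dd W_t+a(X_{t-})\,\dd N_t,
\qquad
\lambda_t=\xi+\int_{(-\infty,t)}\alpha e^{-\beta(t-s)}\,\dd N_s ,
\end{equation}
where $N$ is a Hawkes process with intensity $\lambda$ and $W$ is an independent Brownian motion. One observes a stationary path on $[0,T]$ and wants the density $\pi$ of $(X_t,\lambda_t)$ at a point $(x^*,y^*)$.

Amorino, Dion-Blanc, Gloter and Lemler \cite{ADGL} introduced this problem for drifts $b=b(x)$. For a density with H\"older exponents $(\beta_1,\beta_2)$, they bound the mean squared error of kernel estimators by
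\begin{equation}\label{eq:old}
T^{-\frac{4\beta_2}{4\beta_2+1}+\eps}\ \ (y^*>\xi),\qquad
T^{-\frac{2\beta_2}{2\beta_2+1}}\log T\ \ (y^*=\xi),\qquad
T^{-\frac{2\beta_2}{\beta_2(2+1/\beta_1)+4}+\eps}\ \ (\lambda\text{ unknown}).
\end{equation}
They expect the first two bounds to be sharp and leave the minimax lower bound open. They read the third as the cost of estimating $\lambda$, and ask whether it can be improved.

A minimax statement needs a class of systems. When $b=b(x)$, the bivariate function $\pi$ is determined by three univariate functions and three numbers, so it cannot move freely in a H\"older ball. We therefore let the drift depend on the intensity, as it does whenever the jumps are compensated. In this class we find the exact counterpart of each rate in \eqref{eq:old}.

\paragraph{Related works.}
Apart from \cite{ADGL}, the closest work is that of Delattre, Gloter and Yoshida \cite{DGY} on kinetic diffusions. At points of non-zero velocity they find the exponent that we find at a fixed $y^*>\xi$ with known intensity. We also take from them the idea of prescribing a perturbed density and solving the stationary equation for the drift. Amorino \cite{A} adapted that idea to L\'evy jumps. Near the baseline it needs a new correction term, because jumps carry the singularity of $\pi$ from the level $\xi$ to the level $\xi+\alpha$.

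Ergodicity for $b=b(x)$ is due to Dion, Lemler and L\"ocherbach \cite{DLL}. We follow their use of a jump time to obtain a minorisation, and of the last jump to obtain a density. The Markov intensity was studied by Oakes \cite{O}, and our formula for $\pi$ is a form of the Rice formula of Borovkov and Last \cite{BL}. Our exponent at the baseline has the same shape as in regression with a degenerate design \cite{G}. We know of no earlier lower bound for the present problem.

\paragraph{Our contribution.}
Put $\gamma=\xi/\beta$. We assume throughout that $b$ is mean-reverting, that $\sigma$ is uniformly elliptic and that $x\mapsto x+a(x)$ is an increasing $C^2$ diffeomorphism (Assumption \ref{ass:X}). The minimax results assume $\beta_1\ge1$.

First, we find the order of the variance of the kernel estimator of \cite{ADGL} for each system, including those with $b=b(x)$ (Theorem \ref{th:var}). It is $1/(T(h_1\vee\sqrt{h_2}))$ at $y^*>\xi$, $y^*\ne\xi+\alpha$. At $y^*=\xi$ it is $h_2^{\gamma-2}/T$, unless one integral of the kernel vanishes. So the baseline bound of \cite{ADGL} has the right power only if $\xi=\beta$, and it fails if $\xi<\beta$.

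Second, for a known intensity, we find the minimax rate uniformly over bounded distances $\delta=y^*-\xi\ge0$ (Theorem \ref{th:known}). Since $\pi$ is of order $(y-\xi)^{\gamma-1}$ near the baseline, the smoothness and the loss refer to $(y-\xi)^{1-\gamma}\pi$. The rate is
\begin{equation}\label{eq:rate}
\mathcal R_T(\delta)=\min\Big\{(T\bar\delta^{\gamma})^{-\frac{2\beta_1}{2\beta_1+1}},\ (T\bar\delta^{\gamma-1/2})^{-\frac{4\beta_2}{4\beta_2+1}}\Big\},
\qquad \bar\delta=\delta\vee T^{-\frac1{2\beta_2+\gamma}} .
\end{equation}
In our class, the first exponent in \eqref{eq:old} is thus minimax exactly when $\beta_1\le2\beta_2$, and the second exactly when $\xi=\beta$.

Third, let $(\xi,\alpha,\beta)$ be unknown in a compact set, and let $y^*>\xi$ stay away from the levels $\xi+k\alpha$, $k\ge0$. The minimax rate is then (Theorem \ref{th:unknown})
\begin{equation}\label{eq:rate2}
T^{-\frac{2\bar\beta}{2\bar\beta+1}}+T^{-\beta_*},\qquad
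\bar\beta=\beta_1\vee2\beta_2,\quad \beta_*=\beta_2\vee\frac{\beta_1}{\beta_1+1}.
\end{equation}
The plug-in estimator attains it from a single path. This rate is always faster than the third bound in \eqref{eq:old}. For $\beta_1=\beta_2=2$ the exponent goes from $4/9$ to $8/9$. Not knowing the intensity worsens the rate if and only if $\beta_2<\max\{3/4,\,2\beta_1/(2\beta_1+1)\}$.

\paragraph{Outline of the paper.}
Section \ref{s:model} gives the assumptions. Sections \ref{s:known} and \ref{s:unknown} state the results for a known and an unknown intensity. Section \ref{s:prob} collects the probabilistic tools. The main results are proved in Section \ref{s:main} and the tools in Section \ref{s:tech}.

\section{Model and assumptions}\label{s:model}

\begin{ass}\label{ass:H}
The parameter $\theta=(\xi,\alpha,\beta)$ satisfies $\xi>0$ and $0<\alpha<\beta$.
\end{ass}

\begin{ass}\label{ass:X}
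There is $\kappa\ge1$ such that the following hold for all $x,x'\in\R$ and $y=\xi+u\ge\xi$.
\begin{itemize}
\item[i)] The drift $b$ is Borel, $|b(0,y)|\le\kappa(1+u)$, and
\[
|b(x,y)-b(x',y)|\le\kappa(1+u+|x-x'|),\qquad xb(x,y)\le\kappa(1+u^2)-x^2/\kappa .
\]
\item[ii)] $\sigma\in C^1$, $1/\kappa\le\sigma\le\kappa$ and $|\sigma'|\le\kappa$.
\item[iii)] $a\in C^2$, $|a|+|a'|+|a''|\le\kappa$ and $1+a'\ge1/\kappa$.
\end{itemize}
\end{ass}

These assumptions are in force everywhere. Condition i) covers the drifts $b(x)$ of \cite{ADGL} with a positive dissipativity constant, and their compensated versions $b(x)-a(x)y$. The uniform lower bound on $\sigma$ and the conditions on $a''$ and $1+a'$ are additional to those stated there.

Let $Y_t=\lambda_{t+}-\xi$ and $\Gamma(x)=x+a(x)$. Then $Z=(X,Y)$ is Markov on $\R\times[0,\infty)$, with semigroup $(P_t)$ and generator
\[
\mathcal Af=\tfrac12\sigma^2\partial_x^2f+b\,\partial_xf-\beta u\,\partial_uf+(\xi+u)\{f(\Gamma(x),u+\alpha)-f(x,u)\}.
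\]
The martingale problem is well posed, because $N$ does not explode and weak existence and uniqueness hold between jumps. Section \ref{s:prob} shows that $Z$ has a unique invariant law, with a density $\pi$. We always start from this law.

Functions of $(x,y)$ are also regarded as functions of $(x,u)$, with $u=y-\xi$, and we write $\delta=y^*-\xi$. The constants $c,C$ never depend on $T$ or on the bandwidths. They depend on the coefficients only through $\kappa$ and the H\"older constant, and they are locally uniform in $\theta$.

\begin{ex}\label{ex}
Take $b(x)=-\beta x$, $\sigma=1$ and $a=\alpha$. Then $X-Y$ is an Ornstein--Uhlenbeck process independent of $N$. Hence $\pi(x,u)=\mathsf n(x-u)\mu(u)$, where $\mathsf n$ is the $\mathcal N(0,1/(2\beta))$ density and $\mu$ is the stationary density of $Y$. This system belongs to the model of \cite{ADGL}.
\end{ex}

\section{Minimax rates for a known intensity}\label{s:known}

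In this section $\theta$ is known and $(X_t,\lambda_t)_{t\le T}$ is observed.

\subsection{Variance of the kernel estimator}

Let $K$ be bounded, supported in $[-1,1]$ and of integral one. Put $\K_h=h^{-1}K(\cdot/h)$ and
\[
f(x,y)=\K_{h_1}(x^*-x)\,\K_{h_2}(y^*-y),\qquad \w\pi=\frac1T\int_0^Tf(X_t,\lambda_t)\,\dd t .
\]
The first result needs no smoothness of $\pi$.

\begin{theo}\label{th:var}
Fix $(x^*,y^*)$. There is $h_0>0$ such that the following hold uniformly in $T\ge1$ and $h_1,h_2\le h_0$.
\begin{itemize}
\item[(a)] If $y^*>\xi$ and $y^*\ne\xi+\alpha$, then $\Var(\w\pi)\asymp\dfrac1{T\,(h_1\vee\sqrt{h_2})}$.
\item[(b)] If $y^*=\xi$ and $\int_0^1K(-v)v^{\gamma-1}\dd v\ne0$, then $\Var(\w\pi)\asymp\dfrac{h_2^{\gamma-2}}T$.
\end{itemize}
\end{theo}

Part (a) removes the factor $(h_1h_2)^{-\eps}$ from \cite[Proposition 3.5]{ADGL}. The remaining bound is sharp precisely when $h_1=O(\sqrt{h_2})$.

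Proposition 3.4 of \cite{ADGL} asserts the bound $C|\log(h_1h_2)|/(Th_2)$ at the baseline. By (b), this is false for $\xi<\beta$. Its proof takes $\pi$ to be bounded near the baseline, which requires $\xi\ge\beta$. The system simulated in \cite{ADGL} has $\gamma=1/4$, so for it the order in (b) is $T^{-1}h_2^{-7/4}$.

\subsection{Rates for H\"older regularity}

Fix $\beta_1\ge1$, $\beta_2>0$ and $0<r\le\alpha/4$, and let
\[
D=[x^*-1,x^*+1]\times\big([y^*-r,y^*+r]\cap[\xi,\infty)\big).
\]

\begin{definition}
Let $p_i=\lceil\beta_i\rceil-1$. A function on a rectangle is in $\mathcal H(L)$ if, for $i=1,2$, its derivatives of orders $0,\dots,p_i$ in the $i$-th variable are bounded by $L$, and the last one is $(\beta_i-p_i)$-H\"older in that variable with constant $L$. We write $\Sigma_\theta(\kappa,L)$ for the set of $(b,\sigma,a)$ satisfying Assumption \ref{ass:X} such that
\[
\varphi(x,y)=(y-\xi)^{1-\gamma}\pi(x,y)
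\]
has a version in $\mathcal H(L)$ on $D$. Pointwise values refer to this version.
\end{definition}

If $D$ avoids the baseline, the weight is smooth and only changes $L$. If $\xi=\beta$, there is no weight. In the other cases some normalisation is unavoidable, since $\pi(x,\xi+)$ is $0$ or $\infty$ by Lemma \ref{l:dens}. By the same lemma, Example \ref{ex} lies in $\Sigma_\theta(\kappa,L)$ for large $\kappa$ and $L$ whenever $D$ meets none of the levels $\xi+k\alpha$, $k\ge1$. A single pair $(\kappa,L)$ works for all $\delta\le\alpha/2$.

From now on $\int v^jK(v)\dd v=0$ for $1\le j\le p_1\vee p_2$. In this section we also take $K$ supported in $[-1,-1/2]$, and set
\[
\w\varphi=\frac1T\int_0^Tf(X_t,\lambda_t)(\lambda_t-\xi)^{1-\gamma}\dd t,\qquad h_i=\mathcal R_T(\delta)^{1/(2\beta_i)},
\]
with $\mathcal R_T$ as in \eqref{eq:rate}.

\begin{theo}\label{th:known}
Let $R,\eps_0>0$. There are $c,C,T_0>0$ such that the following hold for all $T\ge T_0$ and all $\delta\in[0,R]$.
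\begin{itemize}
\item[(a)] For every system in $\Sigma_\theta(\kappa,L)$, $\ \E(\w\varphi-\varphi(x^*,y^*))^2\le C\,\mathcal R_T(\delta)$.
\item[(b)] For every $(b_0,\sigma,a)\in\Sigma_\theta(\kappa,L)$ and every estimator $\check\varphi$,
\[
\sup_b\ \E(\check\varphi-\varphi(x^*,y^*))^2\ge c\,\mathcal R_T(\delta),
\]
where the supremum is over $b$ with $(b,\sigma,a)\in\Sigma_\theta(4\kappa,2L)$ and $\|b-b_0\|_\infty\le\eps_0$.
\end{itemize}
\end{theo}

\begin{coro}\label{c:known}
If $\Sigma_\theta(\kappa,L)$ is not empty, the minimax squared risk over $\Sigma_\theta(4\kappa,2L)$ is of order
\[
T^{-\frac{2\bar\beta}{2\bar\beta+1}}\ \text{ for $\pi(x^*,y^*)$ at a fixed $y^*>\xi$},\qquad
T^{-\frac{2\beta_2}{2\beta_2+\xi/\beta}}\ \text{ for $\varphi(x^*,\xi)$}.
\]
\end{coro}

\subsection{Comments}

\paragraph{On the baseline.}
The intensity crosses the level $\xi+\delta$ about $T\delta^\gamma$ times, at speed $\beta\delta$. As $\delta$ decreases, the crossings become rarer, but each one lasts longer. Formula \eqref{eq:rate} records the balance between the two effects. When $\beta_1\le2\beta_2$, the baseline is harder than a fixed higher level if $\xi>\beta/2$, and easier if $\xi<\beta/2$.

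\paragraph{On the role of $\beta_1$.}
The known-intensity rates of \cite{ADGL} do not involve $\beta_1$. At the baseline the minimax rate does not either. At a fixed higher level it does, as soon as $\beta_1>2\beta_2$.

\paragraph{On the class of drifts.}
The alternatives in Theorems \ref{th:known}(b) and \ref{th:unknown}(b) have Borel drifts that depend on $\lambda$. We do not claim these lower bounds over the subclass $b=b(x)$, where an estimator exploiting that structure may well be faster. The centre $b_0$ in Theorem \ref{th:known}(b) may, however, belong to the subclass. So no faster rate is uniform over even a small neighbourhood of such a drift.

\section{Minimax rates for an unknown intensity}\label{s:unknown}

Now only $(X_t,N_t)_{t\le T}$ is observed, and $\theta$ lies in a known set $\Theta$.

\begin{ass}\label{ass:T}
The set $\Theta$ is compact. Each $\theta\in\Theta$ satisfies Assumption \ref{ass:H}, $r\le\alpha/4$, and
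$[y^*-r,y^*+r]\subset(\xi,\infty)\setminus\{\xi+k\alpha:k\ge1\}$.
\end{ass}

\subsection{Plug-in kernel estimator}

Let $\Delta_n=N_{n+1}-N_n$ and $M(\theta)=\E_\theta(\Delta_0,\Delta_0\Delta_1,\Delta_0\Delta_2)$. Let $\w M$ be the empirical version of $M(\theta)$ on $[0,T/2]$, and let $\w\theta$ be a measurable minimiser of $|M(\cdot)-\w M|$ on $\Theta$. Following \cite{ADGL}, but without a second sample, define
\[
\w\lambda_t=\w\xi+\int_{(0,t)}\w\alpha e^{-\w\beta(t-s)}\dd N_s,\qquad
\wt\pi=\frac2T\int_{T/2}^Tf(X_t,\w\lambda_t)\,\dd t .
\]
The bandwidths are $h_i=\eps_T^{1/\beta_i}$, with $\eps_T=T^{-\bar\beta/(2\bar\beta+1)}$.

\subsection{Rates for the plug-in estimator}

\begin{theo}\label{th:unknown}
Grant Assumption \ref{ass:T}. Let $\beta_1\ge1$ and $\beta_2>0$, and let $\bar\beta,\beta_*$ be as in \eqref{eq:rate2}. For all large $T$ the following hold.
\begin{itemize}
\item[(a)] For all $\theta\in\Theta$ and all systems in $\Sigma_\theta(\kappa,L)$,
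\[
\E(\wt\pi-\pi(x^*,y^*))^2\le C\big(T^{-\frac{2\bar\beta}{2\bar\beta+1}}+T^{-\beta_*}\big).
\]
\item[(b)] If $\Theta$ has an interior point and $\kappa,L$ are large enough, every estimator $\check\pi$ satisfies
\[
\sup_{\theta\in\Theta}\ \sup_{\Sigma_\theta(\kappa,L)}\E(\check\pi-\pi(x^*,y^*))^2\ge c\big(T^{-\frac{2\bar\beta}{2\bar\beta+1}}+T^{-\beta_*}\big).
\]
\end{itemize}
\end{theo}

The second term dominates exactly when $\beta_2<\max\{3/4,\,2\beta_1/(2\beta_1+1)\}$. It appears because the $y$-axis can be located only to within $T^{-1/2}$.

The difficulty in (a) is that $\w\lambda_t$ is not a function of $\lambda_t$. The displacement $\w\lambda_t-\lambda_t$ is random and correlated with $X_t$, so the smoothness of $\pi$ does not control it directly. The proof in \cite{ADGL} differentiates the kernel, at a cost of $h_2^{-4}$. We show instead that each inter-jump transition density inherits the regularity in $y$ of the mixture $\pi$, up to any exponent below one.

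At the baseline, the same obstruction is already present for $b=b(x)$.

\begin{prop}\label{p:own}
Let $\beta_2<1$, $y^*>0$, $0<\alpha<y^*/(1+\beta_2)$ and $r\le\alpha/4$. Consider the systems of Example \ref{ex} with $\theta$ in a neighbourhood of $(y^*,\alpha,y^*/(1+\beta_2))$ whose density $\pi$, extended by zero below the baseline, is in $\mathcal H(L)$ on $[x^*-1,x^*+1]\times[y^*-r,y^*+r]$. For large $L$ and $T$, the minimax squared risk for $\pi(x^*,y^*)$ over these systems is at least $cT^{-\beta_2}$.
\end{prop}

For $\beta_2<1/2$, this lower bound exceeds the second rate in \eqref{eq:old}.

\section{Probabilistic results}\label{s:prob}

For $z_0=(x_0,u_0)$, let $p_t(z_0,\cdot)$ be the density at time $t$ of the jump-free diffusion started at $x_0$, with drift $b(\cdot,\xi+u_0e^{-\beta t})$.

We use \cite[Theorem 1.2]{MPZ}. It assumes a bounded, uniformly elliptic, H\"older diffusion coefficient and a Borel drift with $|b(t,0)|\le C$ and $|b(t,x)-b(t,x')|\le C(1\vee|x-x'|)$. It states that the transition density is continuous in space and, on bounded time intervals, lies between two Gaussian kernels centred on the flow of the mollified drift. That flow is bi-Lipschitz and moves bounded points by $O(t)$. With the Chapman--Kolmogorov equation, this gives for $u_0e^{-\beta t}\le R$
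\begin{equation}\label{eq:up}
\sup_xp_t(z_0,x)\le C(t\wedge1)^{-1/2}.
\end{equation}
If also $|x|\le R$, then
\begin{equation}\label{eq:gauss}
p_{t'}(z_0,x')\le C\,\mathsf g(t,x-x_0)\qquad\text{for }|t'-t|\vee|x'-x|^2\le(t\wedge1)/2,
\end{equation}
where $\mathsf g(t,v)=t^{-1/2}e^{-cv^2/t}$ for $t\le1$ and $\mathsf g(t,v)=1$ for $t>1$. By Assumption \ref{ass:X} i), the jump-free diffusion has a second moment bounded in time. Applying the Gaussian lower bound on a last interval of length $1/R$ therefore gives
\begin{equation}\label{eq:low}
p_t(z_0,x)\ge c\qquad\text{for }|x|,|x_0|,u_0\le R,\ t\ge1/R.
\end{equation}

Let $V(x,u)=1+|x|+u$ and $\|F\|_V=\sup|F|/V$.

\begin{lemme}\label{l:erg}
There is a unique invariant law $\pi$. It satisfies $\pi(V^2)\le C$ and
\[
\|P_tF-\pi(F)\|_V\le Ce^{-ct}\|F\|_V .
\]
Moreover $\E_zN_1\le CV(z)$, and in the stationary regime $Y_0$ and $N_1$ have bounded moments of every order.
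\end{lemme}

The mean measure of the post-jump states per unit time is
\[
\nu(F)=\int(\xi+u)F(\Gamma(x),u+\alpha)\,\pi(\dd x,\dd u),\qquad\text{and }\nu(V)\le C.
\]
With $t=\beta^{-1}\log(u_0/u)$, put
\[
k(z_0;x,u)=\one_{u<u_0}\,(u/u_0)^\gamma e^{(u-u_0)/\beta}\,p_t(z_0,x).
\]
The factor before $p_t$ is the probability that $Y$ goes from $u_0$ to $u$ without a jump.

\begin{lemme}\label{l:dens}
The invariant law has a density, given by
\begin{equation}\label{eq:rice}
\beta u\,\pi(x,u)=\int k(z_0;x,u)\,\nu(\dd z_0).
\end{equation}
\begin{itemize}
\item[(a)] Let $0<u\le R$. Then $\pi(x,u)\ge cu^{\gamma-1}$ if $|x|\le R$, and $\sup_x\pi(x,u)\le Cu^{\gamma-1}$ if $|u-\alpha|\ge1/R$.
\item[(b)] The density $\mu$ of $Y$ is a constant multiple of $u^{\gamma-1}e^{u/\beta}$ on $(0,\alpha]$. It is $C^\infty$ away from the multiples of $\alpha$.
\item[(c)] If $\mu_0$ and $\mu_1$ correspond to the baselines $\xi$ and $\xi+\eta$, $0<\eta\le1$, then $\mu_1-\mu_0=O(\eta)$ in $L^1$ and locally uniformly on $(0,\infty)$.
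\end{itemize}
\end{lemme}

The next lemma replaces the change of measure used in \cite{ADGL}.

\begin{lemme}\label{l:var}
For $\|F\|_V<\infty$,
\begin{equation}\label{eq:var1}
\Var\int_0^TF(Z_t)\dd t\le CT\,\pi(|F|V)\,\Big\|\int_0^1P_t|F|\,\dd t\Big\|_V .
\end{equation}
Suppose that $F$ vanishes outside $[x^*-h_1,x^*+h_1]\times J$, where $J\subset[0,R]$ is an interval. Let $\tau$ be the smaller of $1$ and the time the flow $\dot u=-\beta u$ needs to cross $J$. Then the last factor in \eqref{eq:var1} is at most $C\|F\|_\infty(\tau\wedge h_1\sqrt\tau)$.
\end{lemme}

For the lower bounds, fix a smooth $\psi$ supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$, and put $\Phi(x)=x\psi(x)$. Given $\delta\in[0,R]$, $h\in(0,1]$ and $w\in(0,\alpha/4]$, set
\[
d=\delta\vee w,\qquad \tau=\frac wd,\qquad g_1(x,u)=u^{\gamma-1}\,\Phi'\Big(\frac{x-x^*}h\Big)\psi\Big(\frac{u-\delta}w\Big).
\]

\begin{prop}\label{p:pert}
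There is $c_*>0$ with the following property. If $|\eps|(1/h+h/\tau)\le c_*$, there is a Borel function $B$ with $\|B\|_\infty\le C|\eps|(1/h+h/\tau)$ such that:
\begin{itemize}
\item[(a)] $(b+B,\sigma,a)$ satisfies Assumption \ref{ass:X} with constant $4\kappa$;
\item[(b)] its stationary density equals $\pi+\eps g_1$ on $\{u\le\delta+\alpha/2\}$;
\item[(c)] for $T\ge1$, the new and old stationary laws of $(Z_t)_{t\le T}$ satisfy
\[
\KL(\wt{\mathbb P}\,|\,\mathbb P)\le CT\eps^2d^\gamma\big(\tau/h+h^3/\tau\big).
\]
\end{itemize}
\end{prop}

The last tool is a pointwise Schauder-type estimate. With a merely bounded drift, solutions of the forward equation are H\"older in time with any exponent below $1/2$. At a zero of the solution the exponent doubles.

\begin{lemme}\label{l:zero}
Let $0<\ell\le1$ and $Q=\{|x-\bar x|<\ell,\ |s-\bar s|<\ell^2\}$. Let $v$ be a bounded distributional solution on $Q$ of
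\[
\partial_sv=\tfrac12\partial_x^2(\sigma^2v)-\partial_x(bv)+F,
\]
with $b$ and $F$ bounded and Borel. Then $v$ has a continuous version. If this version vanishes at $(\bar x,\bar s)$, then for every $q\in(1/2,1)$ and $|\zeta|<\ell^2$,
\[
|v(\bar x,\bar s+\zeta)|\le C(\|v\|_\infty+\|F\|_\infty)(|\zeta|/\ell^2)^q,
\]
where $C$ depends only on $q$, $\kappa$ and $\|b\|_\infty$.
\end{lemme}

\section{Proof of main results}\label{s:main}

We use two standard facts \cite{T}. First, for a function in $\mathcal H(L)$, Taylor's formula in one variable at a time bounds the bias of the kernel $f$ by $C(h_1^{\beta_1}+h_2^{\beta_2})$. Second, if two laws are at total variation distance at most $1/2$ and their target values differ by $\eps$, every estimator has squared risk at least $\eps^2/16$ under one of them. By Pinsker's inequality, $\KL\le1/2$ is enough for this.

\subsection{Proof of Theorem \ref{th:var}}
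\begin{proof}
For the upper bounds we apply Lemmas \ref{l:dens}(a) and \ref{l:var}, with $\|f\|_\infty\le C/(h_1h_2)$. In case (a), $\pi(|f|V)\le C$ and $\tau\le Ch_2$. In case (b), $\pi(|f|V)\le Ch_2^{\gamma-1}$ and $\tau=1$. Both bounds follow.

For the lower bounds we use a Cram\'er--Rao argument. Apply Proposition \ref{p:pert} with $h=2(h_1\vee\sqrt{h_2})$ and $w=h^2$ in case (a), and with $h=1$ and $w=2h_2$ in case (b). In both cases $g_1=u^{\gamma-1}$ on the support of $f$. Hence $\wt\E\w\pi-\E\w\pi=\eps m_1$ and $\KL(\wt{\mathbb P}\,|\,\mathbb P)\le\eps^2I$, where
\[
|m_1|\ge c,\quad I=CTh\quad\text{in (a)};\qquad |m_1|\ge ch_2^{\gamma-1},\quad I=CTh_2^\gamma\quad\text{in (b)}.
\]
Apply the entropy inequality $\wt\E U-\log\E e^U\le\KL(\wt{\mathbb P}\,|\,\mathbb P)$ to the bounded variable $U=t\eps(\w\pi-\E\w\pi)$. Divide by $\eps^2$ and let $\eps\to0$. This gives $tm_1-\frac12t^2\Var(\w\pi)\le I$ for all real $t$. Therefore $\Var(\w\pi)\ge m_1^2/(2I)$.
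\end{proof}

\subsection{Proof of Theorem \ref{th:known} and Corollary \ref{c:known}}
\begin{proof}
Let $\eps_T=\mathcal R_T(\delta)^{1/2}$, so that $h_i=\eps_T^{1/\beta_i}$, and let $h=h_1\vee(h_2/\bar\delta)^{1/2}$. We claim that
\begin{equation}\label{eq:bal}
\bar\delta=\delta\vee h_2,\qquad T\eps_T^2\,\bar\delta^{\gamma}h=1 .
\end{equation}
If $\delta\le T^{-1/(2\beta_2+\gamma)}$, then $T\bar\delta^\gamma=\bar\delta^{-2\beta_2}$. This gives $\eps_T=\bar\delta^{\beta_2}$, $h_2=\bar\delta$ and $h=1$, and the claim holds. Otherwise $T\delta^{\gamma-1/2}>\delta^{-2\beta_2-1/2}$, so $h_2<\delta=\bar\delta$. Then
\[
T\eps_T^2\,\delta^\gamma h=\max\big\{T\delta^\gamma\eps_T^{2+1/\beta_1},\ T\delta^{\gamma-1/2}\eps_T^{2+1/(2\beta_2)}\big\}=1 .
\]
By \eqref{eq:bal}, $T\eps_T^2h_2^\gamma h_1\le1$. Hence $\eps_T\to0$ uniformly in $\delta$.

\emph{Upper bound.} Since $\E\w\varphi=\int f\varphi$, the bias is $O(\eps_T)$. The function $F=u^{1-\gamma}f$ vanishes unless $u\in[\delta+h_2/2,\delta+h_2]$, where $u\asymp\bar\delta$. Thus
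\[
\pi(|F|V)\le C,\qquad\|F\|_\infty\le\frac{C\bar\delta^{1-\gamma}}{h_1h_2},\qquad\tau\le\frac{Ch_2}{\bar\delta}.
\]
Lemma \ref{l:var} gives $\Var(\w\varphi)\le C/(T\bar\delta^\gamma h)=C\eps_T^2$.

\emph{Lower bound.} Apply Proposition \ref{p:pert} to $(b_0,\sigma,a)$ with this $h$, with $w=c_2\bar\delta h^2$ and with $\eps=c_0\eps_T$. Here $c_2\le1$ is a constant chosen so that $w\le r\wedge1$, and $c_0$ is small. In both cases above,
\[
d\le\bar\delta,\qquad\tau\asymp h^2,\qquad w\ge c_2h_2,\qquad h\ge h_1\ge\eps_T .
\]
The last inequality uses $\beta_1\ge1$. So the proposition applies, and $\|B\|_\infty\le Cc_0\le\eps_0$.

On $D$, the function $\varphi$ changes by $\eps\Phi'((x-x^*)/h)\psi((u-\delta)/w)$. This change has H\"older constant at most $C\eps(h^{-\beta_1}+w^{-\beta_2})\le Cc_0\le L$, and it equals $\eps$ at $(x^*,y^*)$. By \eqref{eq:bal}, the divergence is at most $CT\eps^2\bar\delta^\gamma h=Cc_0^2\le1/2$. The two-point bound proves (b).

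The corollary follows by taking $\delta>0$ fixed and $\delta=0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:unknown}(a)}
\begin{proof}
Let $h=h_1\vee\sqrt{h_2}$ and $\beta_\circ=\beta_*\wedge1$. Then $1/(Th)=\eps_T^2$ and $1/h_1\le\sqrt T$. In this proof $\w\pi$ is computed on $[T/2,T]$ from the true intensity. By the bias bound and Lemma \ref{l:var}, its squared risk is at most $C\eps_T^2$. It remains to bound $\wt\pi-\w\pi$. We fix $q<1$ close to $1$ and $\iota>0$ small, so that $T^{-q(1-2\iota)}\le\eps_T^2$.

\paragraph{Step 1: the parameters.}
Let $\omega=\beta-\alpha$. The covariance density of $N$ computed in \cite{H} gives
\[
\E\Delta_0=\frac{\xi\beta}\omega,\qquad
\Cov(\Delta_0,\Delta_n)=\E\Delta_0\,\frac{\beta^2-\omega^2}{2\omega^3}(1-e^{-\omega})^2e^{-\omega(n-1)},\quad n\ge1 .
\]
So $\omega$, $\beta$ and $\xi$ are in turn smooth functions of $M(\theta)$, and $|\w\theta-\theta|\le C|\w M-M(\theta)|$. By Lemma \ref{l:erg}, $\w M$ is an average of an exponentially mixing stationary sequence with bounded moments of all orders. Centred sums of $n$ such terms have $L^p$ norm $O(\sqrt n)$ for every $p$ \cite{Y}. Hence
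\[
\eta:=|\w\theta-\theta|+T^{-1/2}\quad\text{satisfies}\quad\|\eta\|_p\le C_pT^{-1/2}\ \text{ for all }p<\infty.
\]

Let $\beta_-=\frac12\min_\Theta\beta$ and $\mathsf R_t=1+Y_0+\int_{(0,t]}e^{-\beta_-(t-s)}\dd N_s$. By Minkowski's inequality, each moment of $\sup_{n\le t\le n+1}\mathsf R_t$ is bounded uniformly in $n$. With $\w Y_t=\w\lambda_{t+}-\w\xi$, the mean value theorem gives
\begin{equation}\label{eq:filter}
|\w Y_t-Y_t|\le C\eta\,\mathsf R_t,\qquad Y_t\le C\,\mathsf R_t\qquad(t\ge T/2).
\end{equation}

\paragraph{Step 2: regularity of $\pi$ along the flow.}
We use the coordinate $s=-\beta^{-1}\log u$, which grows at unit speed between jumps. We regard $m=\beta u\pi$ and $k(z_0;\cdot)$ as functions of $(x,s)$.

By Assumption \ref{ass:T}, Lemma \ref{l:dens}(a) and $\Gamma'\ge1/\kappa$, the measure $\nu$ has a bounded density $\nu(x,u)$ on the strip $|u-\delta|\le r$. Inside $D$, stationarity reads
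\begin{equation}\label{eq:fp}
\partial_sm=\tfrac12\partial_x^2(\sigma^2m)-\partial_x(bm)-(\xi+u)m+\beta u\,\nu(x,u)
\end{equation}
in the sense of distributions. On $\{u<u_0\}$, the function $k(z_0;\cdot)$ solves the same equation without the last term. On $D$ we have $c\le m\le C$.

Since $\beta_1\ge1$, the flux $\frac12\partial_x(\sigma^2m)-bm$ is bounded on $D$. Convolve $m$ in $x$ with a smooth kernel of order $p_1$ and bandwidth $l\le1/2$. For $|x-x^*|\le1/2$, the result is within $Cl^{\beta_1}$ of $m$. By \eqref{eq:fp}, its $s$-derivative is at most $C/l$. Optimising in $l$ shows that $m$ is $\beta_1/(\beta_1+1)$-H\"older in $s$. Together with the H\"older assumption, this gives
\begin{equation}\label{eq:mreg}
|m(x,s)-m(x,s')|\le C|s-s'|^{\beta_\circ}\qquad\text{on }D\cap\{|x-x^*|\le1/2\}.
\end{equation}

\paragraph{Step 3: transfer to the transition densities.}
Let $(x,s)$ be in the support of $f$, and let $t=\beta^{-1}\log(u_0/u)$. Choose a small constant $t_1\le1$ such that, for large $T$, $|t|\le t_1$ implies $|u_0-\delta|\le r$, and the cylinder $Q$ below lies in $D$.

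Suppose $t>0$, and let $Q$ be the cylinder centred at $(x,s)$ with $\ell^2=(t\wedge t_1)/2$. The function $k(z_0;\cdot)$ is continuous in space and weakly continuous in time. It therefore equals its continuous version on $Q$. Consider
\[
v=k(z_0;\cdot)-\frac{k(z_0;x,s)}{m(x,s)}\,m .
\]
It vanishes at the centre of $Q$ and solves the equation of Lemma \ref{l:zero}. By \eqref{eq:gauss}, $\|v\|_\infty+\|F\|_\infty\le C\mathsf g(t,x-x_0)$. That lemma and \eqref{eq:mreg} give, for $|\zeta|<(t\wedge t_1)/2$,
\begin{equation}\label{eq:kreg}
|k(z_0;x,s+\zeta)-k(z_0;x,s)|\le C\,\mathsf g(t,x-x_0)\Big\{|\zeta|^{\beta_\circ}+\Big(\frac{|\zeta|}{t\wedge1}\Big)^q\Big\}.
\end{equation}

\paragraph{Step 4: decomposition along the jumps.}
Let $S_1<S_2<\cdots$ be the jump times after $T/2$. All sums over $j$ are restricted to $S_j\le T$. Put
\[
\Xi_j=\int_{S_j}^{S_{j+1}}f(X_t,\lambda_t)\dd t,\qquad \w\Xi_j=\int_{S_j}^{S_{j+1}}f(X_t,\w\lambda_t)\dd t .
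\]
Between two jumps, each of $\lambda$ and $\w\lambda$ spends a time at most $Ch_2$ in $[y^*-h_2,y^*+h_2]$. So $|\Xi_j|,|\w\Xi_j|\le C/h_1$, and
\[
\wt\pi-\w\pi=\frac2T\sum_j(\w\Xi_j-\Xi_j)+O(T^{-1/2}).
\]

Let $(\mathcal F_t)$ be the filtration of $Z$, and note that $\w\theta$ is $\mathcal F_{T/2}$-measurable. Changing variable from time to level gives
\begin{align*}
\E[\Xi_j|\mathcal F_{S_j}]&=\iint f(x,y)\,\frac{k(Z_{S_j};x,s(y))}{\beta(y-\xi)}\,\dd x\,\dd y,\\
\E[\w\Xi_j|\mathcal F_{S_j}]&=\iint f(x,y)\,\frac{k(Z_{S_j};x,s(y)+\zeta_j(y))}{\w\beta(y-\w\xi)}\,\dd x\,\dd y,
\end{align*}
where
\[
\zeta_j(y)=\frac1{\w\beta}\log\frac{\w Y_{S_j}}{y-\w\xi}-\frac1\beta\log\frac{Y_{S_j}}{y-\xi}.
\]
Both post-jump values are at least $\min_\Theta\alpha$. Hence \eqref{eq:filter} gives $|\zeta_j|\le C\eta\mathsf R_{S_j}$. Let $\Lambda_j$ be the integral of $|f|$ times the absolute difference of the two fractions containing $k$. Since $\int k\,\dd x\le1$, we have $\Lambda_j\le C/h_1$.

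Let $A_j=\{\eta\mathsf R_{S_j}\le T^{-1/2+\iota}\}\in\mathcal F_{S_j}$. By Step 1, $\|\sum_j\one_{A_j^c}\|_2$ decays faster than any power of $T$. We may therefore multiply the $j$-th term by $\one_{A_j}$. On $A_j$ we have $|\zeta_j|\le\bar\zeta:=CT^{-1/2+\iota}$. In particular, $Y_t$ is bounded at those times $t\in(S_j,S_{j+1})$ at which $|\w\lambda_t-y^*|\le h_2$.

At such a time, \eqref{eq:up} gives
\[
\E\Big[\int_t^{S_{j+1}}|f|(X_{t'},\w\lambda_{t'})\dd t'\,\Big|\,\mathcal F_t\Big]\le\frac C{h_1h_2}\int_0^{Ch_2}\Big(1\wedge\frac{h_1}{\sqrt v}\Big)\dd v\le\frac Ch .
\]
Let $\Psi_j$ be the expression for $\E[\Xi_j|\mathcal F_{S_j}]$ with $|f|$ in place of $f$. Expanding the square, we obtain $\E[\w\Xi_j^2|\mathcal F_{S_j}]\le C(\Psi_j+\Lambda_j)/h$ on $A_j$. The same bound holds for $\Xi_j$. By \eqref{eq:rice}, $\E\sum_j\Psi_j=\frac T2\pi(|f|)\le CT$.

After conditional centring, the terms $(\w\Xi_j-\Xi_j)\one_{A_j}\one_{S_j\le T}$ are martingale differences. With $\Lambda=T^{-1}\sum_j\Lambda_j\one_{A_j}$, we conclude that
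\begin{equation}\label{eq:dec}
\E(\wt\pi-\w\pi)^2\le C\eps_T^2(1+\E\Lambda)+C\,\E\Lambda^2 .
\end{equation}

\paragraph{Step 5: the bound on $\Lambda$.}
Work on $A_j$, with $z_0=Z_{S_j}$ and $t=\beta^{-1}\log(u_0/(y-\xi))$. There are three ranges of $y$.
\begin{itemize}
\item If $t>2\bar\zeta$, we use \eqref{eq:kreg}. The two denominators differ by $O(\eta)$.
\item If $t<-2\bar\zeta$, both values of $k$ vanish.
\item If $|t|\le2\bar\zeta$, the integral of either value against $|\K_{h_1}(x^*-x)|\dd x$ is at most a constant times
\[
e_1(x_0):=\frac{e^{-c(x_0-x^*)^2}}{h_1+|x_0-x^*|}.
\]
This follows from $\int k\,\dd x\le1$ if $|x_0-x^*|\le2h_1$, and from \eqref{eq:gauss} otherwise.
\end{itemize}
Hence $\Lambda_j\one_{A_j}\le C(\eta\mathsf R_{S_j})^{\beta_\circ}F_1(Z_{S_j})+CF_2(Z_{S_j})$, with the deterministic functions
\begin{align*}
F_1(z_0)&=\iint|f|\,\mathsf g(t,x-x_0)\one_{t>0}\,\dd x\,\dd y,\\
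F_2(z_0)&=\frac1{h_1}\wedge\iint|f|\Big\{\mathsf g(t,x-x_0)\Big(\frac{\bar\zeta}{t\wedge1}\Big)^q\one_{t>0}+e_1(x_0)\one_{|t|\le2\bar\zeta}\Big\}\dd x\,\dd y .
\end{align*}

On $\{|t|\le t_1\}$ the measure $\nu$ has a bounded density in $(x_0,t)$. On $\{t>t_1\}$ the function $\mathsf g$ is bounded, and $\nu(V)\le C$. For $t\le1$ we have
\[
\int\mathsf g(t,v)^{5/2}\dd v\le Ct^{-3/4},\qquad\int(1+|v|)\mathsf g(t,v)\dd v\le C,\qquad\int(1+|v|)e_1(v)\dd v\le C\log T .
\]
Minkowski's inequality and Fubini's theorem now give
\[
\nu(F_1^{5/2})\le C,\qquad \nu(F_2V)\le C(\bar\zeta^q+\bar\zeta\log T)\le C\bar\zeta^q .
\]

The $F_1$ terms with $S_j\in(n,n+1]$ sum to at most
\[
C\eta^{\beta_\circ}\Big(\sup_{n\le t\le n+1}\mathsf R_t\Big)\Delta_n^{3/5}\cdot\Big(\sum_{S_j\in(n,n+1]}F_1(Z_{S_j})^{5/2}\Big)^{2/5}.
\]
The first factor has $L^{10}$ norm $O(T^{-\beta_\circ/2})$, and the second has bounded $L^{5/2}$ norm. By H\"older's inequality, the $F_1$ terms contribute $O(T^{-\beta_\circ})$ to $\E\Lambda^2$.

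The sum $\sum_jF_2(Z_{S_j})$ equals $\int_{T/2}^TF_3(Z_t)\dd t$ plus a martingale of variance $\frac T2\nu(F_2^2)$, where $F_3(x,u)=(\xi+u)F_2(\Gamma(x),u+\alpha)$. We have $\|F_3\|_V\le C/h_1$ and $\pi(F_3V)\le C\bar\zeta^q$. By \eqref{eq:var1}, the $F_2$ terms contribute at most
\[
C\bar\zeta^{2q}+\frac{C\bar\zeta^q}{Th_1}\le C\bar\zeta^{2q}\le C\eps_T^2
\]
to $\E\Lambda^2$. Thus $\E\Lambda^2\le C(T^{-\beta_\circ}+\eps_T^2)$. Since $T^{-1}\le\eps_T^2$, inserting this in \eqref{eq:dec} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:unknown}(b)}
\begin{proof}
Let $\theta_0=(\xi,\alpha,\beta)$ be interior to $\Theta$. Corollary \ref{c:known}, applied with Example \ref{ex}, gives the first term. For the second we may assume $\beta_*<1$.

Let $\eta=c_1T^{-1/2}$ and $\theta_1=(\xi+\eta,\alpha,\beta)$. We describe each system in its own coordinates $(x,u)$. Example \ref{ex} then gives the densities $\pi_i=\mathsf n(x-u)\mu_i(u)$, $i=0,1$. Take
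\[
\delta=y^*-\xi,\qquad w=\eta,\qquad h=\eta^{1-\beta_*},\qquad\eps=\pm c_0\eta^{\beta_*}.
\]
Here $\tau\asymp\eta$. Since $\beta_*\ge\beta_1/(\beta_1+1)\ge1/2$ and $\beta_*\ge\beta_2$,
\begin{equation}\label{eq:small}
|\eps|\big(1/h+h/\tau+h^{-\beta_1}+w^{-\beta_2}\big)\le Cc_0 .
\end{equation}

Let $G$ be the function built for $\theta_0$ in the proof of Proposition \ref{p:pert}, and let $\mathcal J_i$ be the operator \eqref{eq:J} for $\theta_i$. We use the same $G$ for both systems, and add to the drift
\[
B_i=\frac{\eps\,\mathcal J_iG}{\pi_i+\eps\,\partial_xG}.
\]
The numerators are supported in a fixed compact subset of $\{u>0\}$. There $\pi_i\ge c$ and $\mathcal J_1G-\mathcal J_0G=O(\eta)$, while $\pi_1-\pi_0=O(\eta)$ by Lemma \ref{l:dens}(c). Hence $\|B_0\|_\infty\le Cc_0$ and $\|B_1-B_0\|_\infty\le C\eta$.

The invariance argument in that proof shows that system $i$ has stationary density $\pi_i+\eps\partial_xG$. On the window $D$ this equals $\pi_i+\eps g_1$. By \eqref{eq:small}, system $i$ lies in $\Sigma_{\theta_i}(\kappa,L)$ for large $\kappa$ and $L$.

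The level $y^*$ corresponds to $u=\delta$ in system $0$. In system $1$ it corresponds to $u=\delta-\eta$, where $g_1=0$. The two target values are therefore
\[
\pi_0(x^*,\delta)+\eps\delta^{\gamma-1}\qquad\text{and}\qquad\pi_1(x^*,\delta-\eta).
\]
For one of the two signs of $\eps$, they differ by at least $|\eps|\delta^{\gamma-1}\ge cT^{-\beta_*/2}$.

The observation $(X,N)$ is the same function of the path of $Z$ in both systems. The initial laws are at distance $O(\eta)$, by Lemma \ref{l:dens}(c). From a common initial state, Girsanov's theorem bounds the divergence of the path laws by
\[
\tfrac T2\|B_1-B_0\|_\infty^2+T\eta^2/\xi\le Cc_1^2 .
\]
For small $c_1$ and large $T$, the total variation distance is thus at most $1/2$. The two-point bound concludes.
\end{proof}

\subsection{Proof of Proposition \ref{p:own}}
\begin{proof}
Let $\eta=c_1T^{-1/2}$ and $\beta=(y^*-\eta)/(1+\beta_2)$. Take Example \ref{ex} with the baselines $y^*-\eta$ and $y^*$. For large $T$, both have $\gamma-1\in[\beta_2,1]$. By Lemma \ref{l:dens}(a) and (b), both densities are then in $\mathcal H(L)$ for large $L$. At $(x^*,y^*)$, the first is at least $c\eta^{\beta_2}$ and the second is $0$. The last paragraph of the preceding proof, with $B_0=B_1=0$, bounds the total variation distance by $1/2$.
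\end{proof}

\section{Proof of technical results}\label{s:tech}

\subsection{Proof of Lemma \ref{l:erg}}
\begin{proof}
Since $\alpha<\beta$, we have $\mathcal Au^n\le-c_nu^n+C_n$ for each $n\ge1$. Also $\mathcal Ax^2\le-x^2/\kappa+C(1+u^2)$. For a large constant $C_0$, the function $U=1+x^2+C_0u^2$ therefore satisfies $P_tU\le e^{-ct}U+C$. By Jensen's inequality, $P_t\sqrt U\le e^{-ct/2}\sqrt U+C_1$. Note that $\sqrt U\asymp V$.

Let $|x|,u\le R$. Take $t_0\ge3$ so large that $Re^{-\beta t_0}\le\alpha(e^{-\beta}-e^{-2\beta})/2$. Consider the event that $[0,t_0]$ contains exactly one jump, at a time $t_0-v$ with $v\in[1,2]$. On this event $v$ has a sub-density bounded below. So the sub-density of $Y_{t_0}=ue^{-\beta t_0}+\alpha e^{-\beta v}$ is bounded below on
\[
J_0=[\alpha(e^{-\beta}+e^{-2\beta})/2,\ \alpha e^{-\beta}].
\]
Given $v$, the position just after the jump has a bounded second moment. By \eqref{eq:low}, the conditional density of $X_{t_0}$ is then bounded below on $[-1,1]$. Thus $P_{t_0}(z,\cdot)$ dominates a fixed multiple of Lebesgue measure on $[-1,1]\times J_0$.

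We apply Harris' theorem in the form of \cite{HM}. It states that $P_{t_0}\sqrt U\le\frac12\sqrt U+C_1$, together with a minorisation on $\{\sqrt U\le5C_1\}$, implies a unique invariant law and geometric convergence in the weighted norm. The constants depend only on those in the two hypotheses. Both hypotheses hold if we choose first $R$ and then $t_0$ large. The drift bound extends the convergence to all $t$.

The moment bounds follow from the drift inequalities and from the identity $\alpha N_1=Y_1-Y_0+\beta\int_0^1Y_t\dd t$.
\end{proof}

\subsection{Proof of Lemma \ref{l:dens}}
\begin{proof}
Let $F\ge0$ be bounded. Decomposing according to the last jump gives
\[
\E[F(Z_t);N_t\ge1]=\int_0^t\!\!\int\E_{z_0}[F(Z_v);N_v=0]\,\nu(\dd z_0)\,\dd v .
\]
Letting $t\to\infty$ and substituting $u=u_0e^{-\beta v}$ gives \eqref{eq:rice}. Integrating it in $x$, we get
\begin{equation}\label{eq:mu}
\beta\mu(u)=u^{\gamma-1}e^{u/\beta}\int_{u\vee\alpha}^\infty u_0^{-\gamma}e^{-u_0/\beta}(\xi+u_0-\alpha)\mu(u_0-\alpha)\,\dd u_0 .
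\end{equation}
This proves (b), by induction over the intervals $(j\alpha,(j+1)\alpha)$, with bounds that are locally uniform in $\theta$.

For the upper bound in (a), recall that $u_0\ge\alpha$ under $\nu$. By \eqref{eq:rice} and \eqref{eq:up},
\[
\pi(x,u)\le Cu^{\gamma-1}\int_{u_0>u}(t\wedge1)^{-1/2}\nu(\dd z_0).
\]
If $u\le\alpha-1/R$, then $t$ is bounded below. If $u\ge\alpha+1/R$, the $u_0$-marginal of $\nu$ has a bounded density on $[u,2u]$. In both cases the integral is bounded.

For the lower bound, $N$ dominates a Poisson process of rate $\xi$, so $\nu(u_0\ge2R)\ge c$. Since $\nu(V)\le C$, there is $R'$ such that $\nu(u_0\ge2R,\,V\le R')\ge c/2$. On that set $k\ge cu^\gamma$, by \eqref{eq:low}.

For (c), let $P^0$ and $P^1$ be the two semigroups of $Y$. Their generators differ by the bounded operator $F\mapsto\eta(F(\cdot+\alpha)-F)$. Integrate Duhamel's formula against $\mu_1$ and let the time tend to infinity. For bounded $F$ this gives
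\[
\mu_1(F)-\mu_0(F)=\eta\int_0^\infty\mu_1\big(P^0_tF(\cdot+\alpha)-P^0_tF\big)\dd t .
\]
By Lemma \ref{l:erg}, the right side is at most $C\eta\|F\|_\infty$ in absolute value. This is the $L^1$ bound. The locally uniform bound follows from it and \eqref{eq:mu}, because the weight multiplying $\mu$ there is bounded together with its $\xi$-derivative.
\end{proof}

\subsection{Proof of Lemma \ref{l:var}}
\begin{proof}
The variance equals $2\int_0^T\pi(FU_s)\dd s$, where $U_s=\int_0^s(P_tF-\pi(F))\dd t$. Write
\[
U_s=\sum_{0\le n<s}\big(P_nF^{(n)}-\pi(F^{(n)})\big),\qquad F^{(n)}=\int_0^{1\wedge(s-n)}P_tF\,\dd t .
\]
Lemma \ref{l:erg} gives $\|U_s\|_V\le C\|\int_0^1P_t|F|\dd t\|_V$, which proves \eqref{eq:var1}.

For the second claim, condition on $N$. The jumps cut $[0,1]$ into $1+N_1$ pieces. On each piece, $Y$ lies in $J$ during an interval of length at most $\tau$. Consider a time in this interval at distance $t$ from the start of the piece. By \eqref{eq:up}, the conditional probability that $|X-x^*|\le h_1$ is at most $1\wedge Ch_1t^{-1/2}$. Each piece therefore contributes at most $C\|F\|_\infty(\tau\wedge h_1\sqrt\tau)$. Finally, $\E_z(1+N_1)\le CV(z)$.
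\end{proof}

\subsection{Proof of Proposition \ref{p:pert}}
\begin{proof}
For a function $G(x,u)$, put $\mathcal SG(x,u)=\one_{u>\alpha}(\xi+u-\alpha)G(\Gamma^{-1}(x),u-\alpha)$ and
\begin{equation}\label{eq:J}
\mathcal JG=\tfrac12\partial_x(\sigma^2\partial_xG)-b\,\partial_xG+\partial_u(\beta uG)-(\xi+u)G+\mathcal SG .
\end{equation}
The functions $G$ below have bounded support and are $C^2$ in $x$, with integrable derivatives. Moreover $uG$ is absolutely continuous in $u$ and vanishes at $u=0$. Integration by parts therefore gives
\begin{equation}\label{eq:ibp}
\iint\mathcal AF\;\partial_xG=-\iint\partial_xF\;\mathcal JG,\qquad F\in C_c^2(\R^2).
\end{equation}

\paragraph{The perturbation.}
Let
\[
G_1=u^{\gamma-1}h\,\Phi\Big(\frac{x-x^*}h\Big)\psi\Big(\frac{u-\delta}w\Big),\qquad\text{so that }\partial_xG_1=g_1.
\]
The term $\mathcal SG_1$ carries the weight $(u-\alpha)^{\gamma-1}$. It may be unbounded, and even fail to be square integrable. We remove it with a second perturbation. Let $\chi$ be a smooth function, with derivative bounded by a constant, equal to $0$ for $u\le\delta+\alpha/2$ and to $1$ for $u\ge\delta+3\alpha/4$. Set
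\[
G_2(x,u)=\frac{\chi(u)}{\beta u}\int_u^\infty\mathcal SG_1(x,v)\dd v,\qquad G=G_1+G_2,\qquad g=\partial_xG .
\]
Since $\chi=1$ on the support of $\mathcal SG_1$,
\begin{equation}\label{eq:cancel}
\partial_u(\beta uG_2)+\mathcal SG_1=\chi'(u)\int_u^\infty\mathcal SG_1(x,v)\dd v .
\end{equation}

\paragraph{Estimates.}
Write $\mathcal JG=H_1+H_2$, with $H_1=\mathcal JG_1-\mathcal SG_1$ and $H_2=\mathcal JG_2+\mathcal SG_1$. Let $Q_1=\{|x-x^*|\le h,\ |u-\delta|\le w,\ u>0\}$. On $Q_1$ we have $u/w\le2/\tau$, so
\[
|H_1|\le C(1/h+h/\tau)\,u^{\gamma-1}\one_{Q_1}.
\]
Distinguishing $w\le\delta/2$ from $w>\delta/2$ gives
\[
\int_{(\delta-w)_+}^{\delta+w}u^{\gamma-1}\dd u\le Cd^\gamma\tau .
\]
Hence $|\partial_x^jG_2|\le Ch^{1-j}d^\gamma\tau$ for $j=0,1,2$. By \eqref{eq:cancel}, $|H_2|\le Cd^\gamma\tau/h$. Both $G_2$ and $H_2$ vanish outside a set of area $O(h)$, contained in a fixed compact subset of $\{u\ge\alpha/2\}$.

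The lower bound of Lemma \ref{l:dens}(a) now gives
\begin{equation}\label{eq:cost}
|g|\le C\pi,\qquad|\mathcal JG|\le C\Big(\frac1h+\frac h\tau\Big)\pi,\qquad
\iint\frac{g^2+(\mathcal JG)^2}\pi\le Cd^\gamma\Big(\frac\tau h+\frac{h^3}\tau\Big).
\end{equation}
Put $\pi^\eps=\pi+\eps g$ and $B=\eps\mathcal JG/\pi^\eps$. For small $c_*$ we have $\pi^\eps\ge\pi/2$ and $\|B\|_\infty\le C|\eps|(1/h+h/\tau)\le1$. This proves (a). Also $\pi^\eps$ is a probability density, since $\int g\,\dd x=0$.

\paragraph{Invariance.}
By \eqref{eq:ibp} and the stationarity of $\pi$,
\[
\iint(\mathcal AF+B\,\partial_xF)\,\pi^\eps=0\qquad\text{for all }F\in C_c^2(\R^2).
\]
So the constant curve $\pi^\eps$ solves the forward equation of the perturbed system. We use the superposition principle of \cite{RXZ} in the following special case. Consider Borel coefficients with a bounded diffusion matrix, bounded jumps, and a drift and jump rate of at most linear growth. Then every weakly continuous probability solution of the forward equation is the family of marginals of a solution of the martingale problem.

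To apply it, extend $b+B$ and the jump rate evenly to $u<0$. Our martingale problem is well posed, so $\pi^\eps$ is invariant. It is the only invariant law, by Lemma \ref{l:erg}. Since $G_2=0$ for $u\le\delta+\alpha/2$, (b) follows.

\paragraph{Divergence.}
By Girsanov's theorem and stationarity,
\[
\KL(\wt{\mathbb P}\,|\,\mathbb P)=\KL(\pi^\eps|\pi)+\frac T2\iint\frac{B^2}{\sigma^2}\pi^\eps
\le\eps^2\iint\frac{g^2}\pi+CT\eps^2\iint\frac{(\mathcal JG)^2}\pi .
\]
With \eqref{eq:cost}, this proves (c).
\end{proof}

\subsection{Proof of Lemma \ref{l:zero}}
\begin{proof}
In the variable $\int_{\bar x}^x\dd x'/\sigma(x')$, the function $\sigma v$ solves an equation of the same form, with diffusion coefficient $1$ and drift $b/\sigma-\sigma'/2$. Parabolic rescaling does not increase the drift or the source. We may thus assume that $\sigma=1$, that $Q$ is the unit cylinder centred at $0$, and that $\|v\|_\infty+\|F\|_\infty\le1$. It suffices to treat small $|\zeta|$.

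Let $\chi\in C_c^\infty(Q)$ equal $1$ near $0$. Then $(\partial_s-\frac12\partial_x^2)(\chi v)=F_0+\partial_xF_1$, where $F_1=-(b\chi+\partial_x\chi)v$, and $F_0$ is bounded with compact support. Hence
\[
\chi v=\mathsf h*F_0+\partial_x\mathsf h*F_1,
\]
where $\mathsf h$ is the heat kernel, extended by zero to negative times.

Write $\|(x,s)\|=|x|+|s|^{1/2}$. Then $|\partial_x^i\partial_s^j\mathsf h(z)|\le C\|z\|^{-1-i-2j}$, and a ball of radius $l$ has area $Cl^3$. To compare two points at distance $l$, split each convolution into the ball of radius $2l$ around one of them and its complement. On the complement, use the mean value theorem. This shows that $\chi v$ has modulus of continuity $Cl\log(1/l)$ for small $l$. As $\chi$ is arbitrary, $v$ has a continuous version.

Suppose now that $v(0)=0$. Then $|F_1(z)|\le C\|z\|^{2q-1}$, because $2q-1<1$. We repeat the splitting for the points $0$ and $(0,\zeta)$, with $l=|\zeta|^{1/2}$. Only $s$-derivatives now occur on the complement, so
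\[
|v(0,\zeta)|\le C\Big(l^2+l^2\int_l^2\frac{\dd\rho}\rho\Big)+C\Big(l^{2q}+l^2\int_l^2\rho^{2q-3}\dd\rho\Big)\le Cl^{2q}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} C. Amorino. Rate of estimation for the stationary distribution of jump-processes over anisotropic H\"older classes. \emph{Electron. J. Stat.} 15 (2021).

\bibitem{ADGL} C. Amorino, C. Dion-Blanc, A. Gloter and S. Lemler. Nonparametric estimation of the stationary density for Hawkes-diffusion systems with known and unknown intensity. arXiv:2412.08386.

\bibitem{BL} K. Borovkov and G. Last. On level crossings for a general class of piecewise-deterministic Markov processes. \emph{Adv. Appl. Probab.} 40 (2008).

\bibitem{DGY} S. Delattre, A. Gloter and N. Yoshida. Rate of estimation for the stationary distribution of stochastic damping Hamiltonian systems with continuous observations. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 58 (2022). arXiv:2001.10423.

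\bibitem{DLL} C. Dion, S. Lemler and E. L\"ocherbach. Exponential ergodicity for diffusions with jumps driven by a Hawkes process. \emph{Theory Probab. Math. Statist.} 102 (2020). arXiv:1904.06051.

\bibitem{G} S. Ga\"iffas. Convergence rates for pointwise curve estimation with a degenerate design. \emph{Math. Methods Statist.} 14 (2005).

\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.

\bibitem{H} A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58 (1971).

\bibitem{MPZ} S. Menozzi, A. Pesce and X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations} 272 (2021). arXiv:2006.07158.

\bibitem{O} D. Oakes. The Markovian self-exciting process. \emph{J. Appl. Probab.} 12 (1975).

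\bibitem{RXZ} M. R\"ockner, L. Xie and X. Zhang. Superposition principle for non-local Fokker--Planck--Kolmogorov operators. \emph{Probab. Theory Related Fields} 178 (2020).

\bibitem{T} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Y} R. Yokoyama. Moment bounds for stationary mixing sequences. \emph{Z. Wahrsch. Verw. Gebiete} 52 (1980).

\end{thebibliography}

\end{document}
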